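\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[square,authoryear,semicolon]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}{\hat f_\lambda}

\title{A Short Finite-Sample Analysis of Block Coordinate Ascent\\ for Mean-Variance Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trading the mean of the return against its variance is a standard way to control risk in sequential decisions. The mean-variance policy gradient (MVP) algorithm of Liu et al.\ does this with one episode per iteration and has a finite-sample guarantee. Its two block updates share that episode, so the second is biased, and most of the existing proof goes into controlling this dependence. In this paper, we compute the bias in one line: it is $-4$ times a stepsize times a block gradient of the objective at another point. One use of the descent inequality then gives the finite-sample theorem for MVP with a smaller constant and no stepsize restriction. We also obtain short proofs of bounds for general block stochastic gradient methods.
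\end{abstract}

\section{Introduction}

In finance, control, and healthcare, a policy with a high average return may be unacceptable if its return fluctuates widely. Mean-variance reinforcement learning (RL) addresses this by penalizing the variance. \citet{tamar} proposed a two-time-scale policy gradient method for this criterion, and \citet{prashanth} proposed actor-critic methods. \citet{liu} introduced a scalar dual variable, derived the single-time-scale MVP algorithm, and proved that its expected squared gradient norm is $\mathcal O(1/\sqrt N)$ after $N$ episodes. Later, \citet{zhang} applied the same duality to the variance of the per-step reward, and \citet{vijayan} gave non-asymptotic bounds for a different, mini-batch algorithm.

The only proof we know of the main result of \citet{liu}, their Theorem~3, is the original one.\footnote{Numbers of statements and appendices refer to the arXiv version.} Our goal is a simpler proof, and there are two contributions. {\bf 1)} We give an exact formula for the bias of MVP. It replaces the coupling argument of the original proof and removes the bias constant from the theorem. {\bf 2)} We analyze a whole sweep over the blocks as one step from the current iterate. This removes both the correlated cross terms and the passage from intermediate points back to the iterates. The resulting bound implies the original one with its printed constant.

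Section~\ref{sec:back} reviews the setting and the earlier analysis. Section~\ref{sec:alg} states the algorithm and computes its bias. Section~\ref{sec:fs} proves the finite-sample bounds. The complete argument for MVP consists of Lemma~\ref{lem:bias}, Lemma~\ref{lem:step}, and the proof of Theorem~\ref{thm:mvp}.

\section{Backgrounds}\label{sec:back}

We first recall what is needed from RL, and then describe how cyclic block methods have been analyzed.

\subsection{Risk-Sensitive Reinforcement Learning}

Consider an episodic Markov decision process and policies $\pi_\theta$, $\theta\in\R^d$. An episode of length $\tau$ has return $R=\sum_{k=1}^{\tau}r(s_k,a_k)$ and score $\omega=\sum_{k=1}^{\tau}\nabla_\theta\ln\pi_\theta(a_k|s_k)$. Put $J(\theta)=\E_{\pi_\theta}[R]$ and $M(\theta)=\E_{\pi_\theta}[R^2]$. For a fixed $\lambda>0$, the aim is to maximize $J-\lambda(M-J^2)$. Like \citet{liu}, we work in the setting where the likelihood ratio formulas \citep{williams,tamar} hold:
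\begin{equation}\label{eq:lr}
\nabla J(\theta)=\E_{\pi_\theta}[R\,\omega],\qquad \nabla M(\theta)=\E_{\pi_\theta}[R^2\omega].
\end{equation}
The Markov structure and ergodicity play no further role.

\subsection{Coordinate Descent Optimization}

The block stochastic gradient (BSG) method of \citet{xuyin} updates the blocks $x^1,\dots,x^b$ in turn, using the same samples throughout a sweep. In sweep $t$, block $i$ uses a deterministic stepsize $\beta_t^i>0$ and an estimate $\tilde g_t^i$ of
\[
g_t^i=\nabla_i f(x_{t+1}^{<i},x_t^{\ge i}),
\]
where $\nabla_i$ is the gradient in block $i$. Write $\Delta_t^i=\tilde g_t^i-g_t^i$ and $\tilde g_t=(\tilde g_t^1,\dots,\tilde g_t^b)$. Let $\beta_t^{\min}$ and $\beta_t^{\max}$ be the extreme stepsizes of the sweep, and let $\E_t$ be expectation conditional on all earlier sweeps. Norms are Euclidean and $x_1$ is fixed.

Since $x_{t+1}^{<i}$ depends on the current samples, $\Delta_t^i$ need not have mean zero. \citet{xuyin} therefore assume
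\begin{equation}\label{eq:A}
\|\E_t\Delta_t^i\|\le A\beta_t^{\max}.
\end{equation}
Building on their work, \citet{liu} analyze MVP in four stages. {\bf 1)} They derive \eqref{eq:A} by comparing the sweep with an independent copy. This uses uniform bounds and Lipschitz constants for the individual sample gradients. {\bf 2)} They deduce a bound on inner products with $\Delta_t^i$. {\bf 3)} They expand the objective block by block and estimate the cross terms caused by the dependence between $g_t^i$ and $\Delta_t^i$. {\bf 4)} They convert the resulting bound on the $g_t^i$ into a bound on $\nabla f(x_t)$. The analysis of variance-reduced cyclic methods by \citet{cai} also uses a blockwise expansion and a conversion step.

We use instead an older viewpoint, in which a cycle is one gradient step with an error proportional to the stepsize. \citet{bt} treat incremental gradient methods in this way. Our Lemma~\ref{lem:step} is the telescoping argument of \citet{gl} with a bias term, of the kind studied by \citet{as}, and we claim no novelty for it. Such results take a bound on the bias as a hypothesis. For MVP, that bound comes from Lemma~\ref{lem:bias}, which is new to our knowledge.

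\section{The Algorithm and Its Bias}\label{sec:alg}

This section recalls the objective and the algorithm of \citet{liu}, states the assumption, and computes the mean of the update.

\subsection{Block Coordinate Reformulation}

For $x=(\theta,y)\in\R^d\times\R$, define
\[
\fl(\theta,y)=2y\Big(J(\theta)+\frac1{2\lambda}\Big)-y^2-M(\theta),\qquad \fl^*=\sup_x\fl(x).
\]
The maximum over $y$ equals $\big(J-\lambda(M-J^2)\big)/\lambda+1/(4\lambda^2)$, so maximizing $\fl$ solves the mean-variance problem. The block gradients are
\begin{equation}\label{eq:grad}
\nabla_y\fl(\theta,y)=2J(\theta)+\frac1\lambda-2y,\qquad
\nabla_\theta\fl(\theta,y)=2y\nabla J(\theta)-\nabla M(\theta).
\end{equation}

\subsection{Mean-Variance Policy Gradient}

Algorithm~\ref{alg:mvp} is MVP with constant stepsizes and random output, called Option~II by \citet{liu}. It updates $y$ first, so $g_t^y=\nabla_y\fl(\theta_t,y_t)$ and $g_t^\theta=\nabla_\theta\fl(\theta_t,y_{t+1})$.

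\begin{algorithm}[htb]
\caption{Mean-Variance Policy Gradient (MVP)}\label{alg:mvp}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_1=(\theta_1,y_1)$, stepsizes $\beta^y,\beta^\theta>0$, and $N\ge1$
\FOR{$t=1,\dots,N$}
\STATE Run a fresh episode with $\pi_{\theta_t}$, and record its return $R_t$ and score $\omega_t$
\STATE $y_{t+1}=y_t+\beta^y\tilde g_t^y$, where $\tilde g_t^y=2R_t+1/\lambda-2y_t$
\STATE $\theta_{t+1}=\theta_t+\beta^\theta\tilde g_t^\theta$, where $\tilde g_t^\theta=(2y_{t+1}R_t-R_t^2)\,\omega_t$
\ENDFOR
\STATE {\bf Output:} $\bar x_N=x_z$, with $z$ independent of the run and uniform on $\{1,\dots,N\}$
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Smoothness, Bounded Gradient and Variance]\label{asm}
There is an interval $I\subseteq\R$ of positive length that contains $-1/(2\lambda)$ and, almost surely, every $y_t$. On $\R^d\times I$, both block gradients of $\fl$ are $L$-Lipschitz and have norm at most $G$. Moreover, $\E\|\Delta_t^i\|^2\le\sigma^2$ for $i\in\{y,\theta\}$ and all $t$.
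\end{assumption}

The hypotheses of \citet{liu} are the case $I=\R$. We allow smaller intervals because $\nabla_y\fl$ is unbounded in $y$, so that case cannot literally hold. Appendix~\ref{app:asm} gives conditions under which Assumption~\ref{asm} does hold. It also covers the reading in which $G$ bounds the gradients only at the points the algorithm visits.

The next lemma shows that the bias is itself a multiple of a block gradient.

\begin{lemma}[Exact Bias]\label{lem:bias}
Let $c_t$ be the midpoint of $y_t$ and $-1/(2\lambda)$. Then
\[
\E_t\tilde g_t^y=\nabla_y\fl(x_t),\qquad
\E_t\tilde g_t^\theta=\nabla_\theta\fl(x_t)-4\beta^y\,\nabla_\theta\fl(\theta_t,c_t).
\]
\end{lemma}

\begin{proof}
The first identity follows from $\E_tR_t=J(\theta_t)$. For the second, substitute $y_{t+1}=y_t+\beta^y(2R_t-4c_t)$ to get
\[
\tilde g_t^\theta=(2y_tR_t-R_t^2)\,\omega_t-4\beta^y\,(2c_tR_t-R_t^2)\,\omega_t .
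\]
Both $y_t$ and $c_t$ are fixed before episode $t$. Apply $\E_t$ and use \eqref{eq:lr} and \eqref{eq:grad}.
\end{proof}

\section{Finite-Sample Analysis}\label{sec:fs}

Section~\ref{sec:bsg} proves an inequality for general block updates and applies it to BSG. Section~\ref{sec:mvp} combines the same inequality with Lemma~\ref{lem:bias}.

\subsection{Finite-Sample Analysis of Nonconvex BSG Algorithms}\label{sec:bsg}

In this subsection we minimize a differentiable function $f$, and $f^*=\inf f$.

\begin{lemma}\label{lem:step}
Suppose the iterates $x_{t+1}^i=x_t^i-\beta_t^i\tilde g_t^i$, $i=1,\dots,b$, stay in a convex set on which every $\nabla_if$ is $L$-Lipschitz. Put $e_t^i=\E_t\tilde g_t^i-\nabla_if(x_t)$, and suppose that for all $i$ and $t$,
\[
\|\nabla_if(x_t)\|\le G,\qquad \sum_{j=1}^b\E\|e_t^j\|\le B\beta_t^{\max},\qquad \E\|\tilde g_t\|^2\le S^2 .
\]
Then, with $K=GB+\frac12\sqrt b\,LS^2$,
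\[
\sum_{t=1}^N\beta_t^{\min}\,\E\|\nabla f(x_t)\|^2\le f(x_1)-f^*+K\sum_{t=1}^N(\beta_t^{\max})^2 .
\]
\end{lemma}

\begin{proof}
The full gradient is $\sqrt b\,L$-Lipschitz on the convex set. Integrating it along the segment from $x_t$ to $x_{t+1}$ gives the descent inequality
\[
\sum_i\beta_t^i\langle\nabla_if(x_t),\tilde g_t^i\rangle\le f(x_t)-f(x_{t+1})+\tfrac12\sqrt b\,L(\beta_t^{\max})^2\|\tilde g_t\|^2 .
\]
Since $x_t$ is fixed before sweep $t$, the left side has expectation
\[
\sum_i\beta_t^i\,\E\langle\nabla_if(x_t),\nabla_if(x_t)+e_t^i\rangle\ge\beta_t^{\min}\,\E\|\nabla f(x_t)\|^2-GB(\beta_t^{\max})^2 .
\]
Sum the descent inequality over $t$, use $f(x_{N+1})\ge f^*$, and take expectations.
\end{proof}

For BSG, $f(x)=\E F(x,\xi)$, and $\tilde g_t^i$ is the average of $\nabla_iF(x_{t+1}^{<i},x_t^{\ge i};\xi)$ over a mini-batch drawn afresh in sweep $t$. The following result is not needed for MVP.

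\begin{theorem}\label{thm:bsg}
Let $0<w_t\le\beta_t^{\min}$, and draw $z\in\{1,\dots,N\}$ independently with $\Pr(z=t)\propto w_t$. The BSG iterates satisfy
\begin{equation}\label{eq:bsg}
\E\|\nabla f(x_z)\|^2\le\frac{f(x_1)-f^*+\sum_{t=1}^N(\beta_t^{\max})^2K}{\sum_{t=1}^Nw_t}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] Every $\nabla_iF(\cdot,\xi)$ is $L$-Lipschitz and bounded by $G$, and $K=\frac32b^{3/2}LG^2$.
\item[(b)] Every $\nabla_if$ is $L$-Lipschitz and bounded by $G$, $\E\|\Delta_t^i\|^2\le\sigma^2$, Eq.~\eqref{eq:A} holds, and $K=bAG+\frac32b^{3/2}L(G+\sigma)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We find $S$ and $B$ for Lemma~\ref{lem:step}. Note that each point $(x_{t+1}^{<i},x_t^{\ge i})$ is within $\beta_t^{\max}\|\tilde g_t\|$ of $x_t$.

(a) By dominated convergence $\nabla f=\E\nabla F$, so $f$ inherits both bounds. Here $\|\tilde g_t\|\le S:=\sqrt b\,G$. Hence $\tilde g_t^i$ is within $LS\beta_t^{\max}$ of the mini-batch block gradient at $x_t$, which is unbiased. Take $B=bLS$.

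(b) Minkowski's inequality for $\tilde g_t^i=g_t^i+\Delta_t^i$ allows $S=\sqrt b\,(G+\sigma)$. Since $e_t^i=\E_t\Delta_t^i+\E_t[g_t^i-\nabla_if(x_t)]$, take $B=b(A+LS)$.
\end{proof}

Theorem~2 of \citet{liu} is \eqref{eq:bsg} with $w_t=\beta_t^{\min}-\frac L2(\beta_t^{\max})^2>0$ and with $K$ replaced by
\begin{equation}\label{eq:Ct}
C_t=\Big(1-\frac L2\beta_t^{\max}\Big)\sum_{i=1}^bL\sqrt{(i-1)(G^2+\sigma^2)}+b\Big(AG+\frac L2\sigma^2\Big).
\end{equation}
(Their $f^*=\max f$ is a misprint for the minimum.) Their Appendix~B.1 takes $L$ and $G$ as in case (a) and obtains $A=2bLG$. With these constants, $C_t\ge2b^2LG^2\ge K$, so case (a) implies their theorem. For an arbitrary $A$ satisfying \eqref{eq:A}, the bound with \eqref{eq:Ct} can fail (Appendix~\ref{app:ex}), and case (b) supplies a valid constant.

\subsection{Finite-Sample Analysis of Algorithm~\ref{alg:mvp}}\label{sec:mvp}

We now prove the main result. Inequality \eqref{eq:old} below is Theorem~3 of \citet{liu}.

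\begin{theorem}\label{thm:mvp}
Under Assumption~\ref{asm}, for all $\beta^y,\beta^\theta>0$, the output of Algorithm~\ref{alg:mvp} satisfies
\begin{equation}\label{eq:new}
\E\|\nabla\fl(\bar x_N)\|^2\le\frac{\fl^*-\fl(x_1)+N(\beta^{\max})^2K}{N\beta^{\min}},\qquad K=4G^2+\sqrt2\,L(G+\sigma)^2 .
\end{equation}
In particular, if $2\beta^{\min}>L(\beta^{\max})^2$, then for every $A\ge0$,
\begin{equation}\label{eq:old}
\E\|\nabla\fl(\bar x_N)\|^2\le\frac{\fl^*-\fl(x_1)+N(\beta^{\max})^2C}{N\big(\beta^{\min}-\frac L2(\beta^{\max})^2\big)},
\end{equation}
where
\begin{align*}
C={}&\Big(1-\frac L2\beta^{\max}\Big)\Big(L^2\beta^{\max}(G^2+\sigma^2)+L(2G^2+\sigma^2)\Big)\\
&+AG+L\sigma^2+2L(1+L\beta^{\max})(3\sigma^2+2G^2).
\end{align*}
\end{theorem}

\begin{proof}
{\bf (I).} Apply Lemma~\ref{lem:step} with $b=2$ to $-\fl$ and the estimates $-\tilde g_t^i$, on the convex set $\R^d\times I$. The midpoint $c_t$ lies in $I$, so Lemma~\ref{lem:bias} allows $B=4G$. Minkowski's inequality for $\tilde g_t^i=g_t^i+\Delta_t^i$ allows $S^2=2(G+\sigma)^2$. Dividing by $N\beta^{\min}$ gives \eqref{eq:new}.

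{\bf (II).} It remains to compare constants. The slope of $\nabla_y\fl$ in $y$ is $-2$, so $L\ge2$ and
\[
K\le2LG^2+2\sqrt2\,L(G^2+\sigma^2)\le5L(G^2+\sigma^2).
\]
The stepsize condition gives $u:=L\beta^{\max}<2$. Dropping nonnegative terms from $C$, we get
\begin{equation}\label{eq:C}
C\ge AG+(2-u)LG^2+(1+u)L(4G^2+6\sigma^2)\ge AG+6L(G^2+\sigma^2).
\end{equation}
Thus $C\ge K$. The denominator in \eqref{eq:old} is positive and smaller than the one in \eqref{eq:new}, so \eqref{eq:old} follows.
\end{proof}

With $\beta^y=\beta^\theta=1/\sqrt N$, the right side of \eqref{eq:new} is $(\fl^*-\fl(x_1)+K)/\sqrt N$. Hence $\mathcal O(1/\varepsilon^2)$ episodes suffice for $\E\|\nabla\fl(\bar x_N)\|^2\le\varepsilon$.

\section{Conclusion}

Reusing an episode in MVP only changes the coefficients of $R\omega$ and $R^2\omega$ in the policy update, and the means of both terms are known. The bias can therefore be computed exactly, and the assumed gradient bound controls it. The rest is the usual argument for stochastic gradient ascent. It would be interesting to find similar identities for risk measures built from higher moments of the return.

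\appendix
\begin{center}{\Large\bf Appendix}\end{center}

The appendices discuss the hypotheses. None of the proofs above depends on them.

\section{On Assumption~\ref{asm}}\label{app:asm}

\paragraph{A sufficient condition.}
Suppose that $|R|\le\rho$, that $\sup_\theta\E_{\pi_\theta}\|\omega\|^2<\infty$, that $\nabla J$ and $\nabla M$ are Lipschitz, and that $\beta^y\le1/2$. Then
\[
y_{t+1}=(1-2\beta^y)\,y_t+2\beta^y\Big(R_t+\frac1{2\lambda}\Big)
\]
is a convex combination. So every $y_t$ lies in $I=[-Y,Y]$, where $Y=\max\{|y_1|,\rho+1/(2\lambda)\}$, and $I$ contains $-1/(2\lambda)$. The function $J$ is bounded, and so are $\nabla J$ and $\nabla M$ by \eqref{eq:lr}. By \eqref{eq:grad}, both block gradients are bounded and Lipschitz on $\R^d\times I$. Finally, $\tilde g_t^y$ is bounded and $\|\tilde g_t^\theta\|\le(2Y\rho+\rho^2)\|\omega_t\|$. Hence Assumption~\ref{asm} holds with constants independent of $N$ and of the stepsizes.

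\paragraph{Bounds only at the visited points.}
The original hypotheses can also be read as follows. The bound $G$ holds at the points $x_t$ and $(\theta_t,y_{t+1})$, the block gradients are $L$-Lipschitz on a convex set containing these points, and the variance bound and \eqref{eq:A} are given. Inequality \eqref{eq:old} holds under this reading too. The $y$ block is unbiased, and the $\theta$ block has bias
\[
\E_t\Delta_t^\theta+\E_t\big[g_t^\theta-\nabla_\theta\fl(x_t)\big],
\]
whose expected norm is at most $A\beta^{\max}+L\beta^y\,\E|\tilde g_t^y|$. So Lemma~\ref{lem:step} applies with $B=A+L(G+\sigma)$ and $S^2=2(G+\sigma)^2$. By \eqref{eq:C}, its constant is at most
\[
AG+(1+\sqrt2)L(G+\sigma)^2\le AG+5L(G^2+\sigma^2)\le C .
\]

\section{On the Constant for General BSG}\label{app:ex}

The following example shows that \eqref{eq:Ct} is not a valid constant for every $A$ satisfying \eqref{eq:A}. Take two scalar blocks and the noiseless objective
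\[
F(x,\xi)=f(x)=s^2\Big(1-\cos\frac{x^1+x^2}{s}\Big).
\]
Then $L=\sqrt2$, $G=s$, $\sigma=0$, $f^*=0$, and \eqref{eq:A} holds with $A=1$. Let $N=1$, let both stepsizes be $1/\sqrt2$, and start where $x^1+x^2=\pi s/3$. The left side of \eqref{eq:bsg} is $3s^2/2$. With $w_1=1/(2\sqrt2)$ and $C_1=(2+1/\sqrt2)s$ in place of $K$, the right side is $\sqrt2\,s^2+(1+2\sqrt2)s$, which is smaller for $s=100$.

\end{document}
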